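# WHEN DOES THE ENLARGED MANGASARIAN–FROMOVITZ CONSTRAINT QUALIFICATION HOLD FOR A LINEAR COMPLEMENTARITY PROBLEM?

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The penalty embedding of Allende, Guddat and Nowack for the linear complementarity problem with data $(B,q)$ makes no explicit assumption on $B$. It assumes a modified Enlarged Mangasarian–Fromovitz Constraint Qualification (A3) on a ball. We ask which problems satisfy (A3). For all data and every centre, (A3) fails once the ball is large enough. If (A3) holds on a ball whose interior contains a connected component of the solution set, then the solution $\bar x$ is unique and $(z-\bar x)^TB(z-\bar x)>0$ for every other feasible $z$. For rational data, $\bar x$ can then be computed from $(B,q)$ in polynomial time. If the interior is only required to contain a solution, this task is NP-hard. Near a nondegenerate solution, (A3) is equivalent to strict copositivity of a principal pivot transform. Finally, for P-matrix problems with a nondegenerate solution, the regularity that (A3) was meant to provide holds on large balls after scaling $q$.

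**Key words:** linear complementarity problem, penalty embedding, constraint qualification, copositive matrix, polynomial-time algorithm.

**RESUMEN**

Se estudia la condición de Mangasarian–Fromovitz ampliada (A3) de la inmersión de penalidad para el problema de complementariedad lineal. Fijados los datos y el centro, (A3) falla en toda bola suficientemente grande. Si se cumple en una bola cuyo interior contiene una componente conexa del conjunto de soluciones, la solución es única y, para datos racionales, se calcula en tiempo polinomial. Cerca de una solución no degenerada, (A3) equivale a la copositividad estricta de una transformada pivotal principal.

**Palabras clave:** complementariedad lineal, inmersión de penalidad, condición de regularidad, matriz copositiva.

## 1. INTRODUCTION

For a real $n\times n$ matrix $B$ and $q\in\mathbb R^n$ put

$$h(x):=x^TBx+q^Tx,\qquad g(x):=(x,\,Bx+q)\in\mathbb R^{2n},$$

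$$F:=\{x\mid g(x)\ge0\},\qquad M^L:=\{x\in F\mid h(x)=0\}.$$

The points of $F$ are called feasible. The linear complementarity problem (LCP) asks for a point of $M^L$ (cf. Cottle et al. (1992)).

Allende et al. (2002) follow the stationary points of a convex quadratic objective on the sets

$$M^L(t):=\left\{(x,w,v)\;\middle|\;\begin{array}{l} t\,g(x)+(1-t)(w-w_1)\ge0\\ t\,h(x)+(1-t)(v-v_1)=0\\ \|x-x_0\|^2+\|w-w_2\|^2+(v-v_2)^2\le p\end{array}\right\},\quad t\in[0,1],\tag{1.1}$$

with $p$ sufficiently large. (We have merged their two slack vectors into $w\in\mathbb R^{2n}$.) Their existence theorem for a path needs the Mangasarian–Fromovitz Constraint Qualification (MFCQ) on $M^L(t)$ for $t<1$. They derive it from

**(A3)** the modified Enlarged MFCQ holds on $E:=\{x\mid \|x-x_0\|^2\le p\}$.

This is a variant of a condition in Guddat et al. (1997), and we recall it in Definition 2.1. Allende et al. present the absence of assumptions on $B$ as the main advantage of the method, and their Remark 3.3 regards violations of (A3) as exceptional. To our knowledge, the problems satisfying (A3) have not been investigated. The later paper Allende et al. (2004) assumes the MFCQ along its embedding directly.

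We therefore ask: *what does (A3) say about $B$ and $q$?* For part of the answer we use the following form of their solvability assumption (A1):

**(A1\*)** some connected component of $M^L$ lies in the interior of $E$.

It holds if $M^L$ is non-empty and bounded and $p$ is large. It also holds if the interior of $E$ contains an isolated solution. For any $B$ and almost all $q$, every solution is isolated.

Our main results are the following.

* Under (A1\*) and (A3), the solution $\bar x$ is unique and $(z-\bar x)^TB(z-\bar x)>0$ on $F\setminus\{\bar x\}$ (Theorem 3.1). For rational data it can be found in polynomial time (Corollary 3.2).
* For every $B$, $q$ and $x_0$, (A3) is false for all sufficiently large $p$ (Theorem 3.4).

The standard polynomial bounds for the LCP concern sufficient matrices and depend on their handicap. They are due to Kojima et al. (1991) and were recently improved by E.-Nagy and Végh (2026) and Ma et al. (2026). They do not cover Corollary 3.2, where $B$ need not be sufficient (Example 5.2).

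The inequality of Theorem 3.1 says that $h$ is star-convex on $F$ about $\bar x$, and the algorithmic value of such a property is known. See Lee and Valiant (2016) and Anagnostides et al. (2025) for cutting planes, and Ye and Pardalos (1991) for a related class of LCPs solved by potential reduction. The new point is that a constraint qualification forces this global property. Our proof uses (A3) only in an arbitrarily small neighbourhood of one component of $M^L$.

Section 2 collects the background and Section 3 proves the main results. Section 4 contains a converse, shows that (A1\*) cannot be dropped, and obtains the MFCQ on $M^L(t)$ without (A3) for scaled nondegenerate P-matrix problems. Section 5 gives examples.

## 2. THEORETICAL BACKGROUND

Let $S:=B+B^T$ and $Q(d):=d^TBd$. Let $a_j$ be the gradient of $g_j$, and let $G$ be the matrix with rows $a_1^T,\dots,a_{2n}^T$. It has rank $n$. For all $x,y,z,d\in\mathbb R^n$ and $s\in\mathbb R$,

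$$h(x+d)=h(x)+\nabla h(x)^Td+Q(d),\qquad Q(d)=\sum_{j=1}^n(a_j^Td)(a_{n+j}^Td),\tag{2.1}$$

$$h\big(y+s(y-z)\big)=(1+s)h(y)-s\,h(z)+s(1+s)\,Q(z-y).\tag{2.2}$$

Note that $\nabla h(x)=Sx+q$ and that $h\ge0$ on $F$.

**Definition 2.1** (Allende et al. (2002), Definition 3.2). Condition (A3) holds if, for every $x\in E\setminus M^L$, we have $\nabla h(x)\neq0$ and there is an $\eta\in\mathbb R^n$ with

a) $h(x)+\nabla h(x)^T\eta=0$;

b) $g_j(x)+a_j^T\eta>0$ for all $j$ with $g_j(x)\le0$;

c) $(x-x_0)^T\eta<0$ if $\|x-x_0\|^2=p$.

**Lemma 2.2.** *Let $x\in E\setminus M^L$, $\lambda\in\{-1,1\}$, $\mu\in\mathbb R^{2n}_+$ and $\sigma\ge0$. Suppose that $\mu_j=0$ whenever $g_j(x)>0$, that $\sigma=0$ if $\|x-x_0\|^2<p$, and that*

$$\lambda\nabla h(x)+\sigma(x-x_0)=G^T\mu,\qquad \lambda h(x)\ge\mu^Tg(x).\tag{2.3}$$

*Then (A3) is violated.*

**Proof:** If $\mu=0$ and $\sigma=0$, then $\nabla h(x)=0$. Otherwise, a vector $\eta$ with a)–c) would give

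$$-\lambda h(x)=\mu^TG\eta-\sigma(x-x_0)^T\eta>-\mu^Tg(x).\qquad\square$$

We use the following published results.

**(R1)** (Tucker (1956)) For every subspace $L\subseteq\mathbb R^m$ there are nonnegative vectors $\xi\in L$ and $\mu\in L^\perp$ with $\xi+\mu>0$. For every skew-symmetric $B$ there is a $k\ne0$ with $k\ge0$ and $Bk\ge0$.

**(R2)** (Grötschel et al. (1988), Section 6.4) Let a non-empty rational polyhedron in $\mathbb R^n$ be given by a strong separation oracle and by a bound on the encoding length of each inequality in some description of it. Then one of its points can be found in oracle-polynomial time.

**(R3)** (Cottle et al. (1992), Sections 3.3 and 3.5) Let $B$ be a P-matrix, that is, let all its principal minors be positive. Then for every $q$ the LCP has exactly one solution, and this is the only Karush–Kuhn–Tucker (KKT) point of $\min\{h(x)\mid x\in F\}$. Moreover, some $k>0$ satisfies $Bk>0$.

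**(R4)** (Motzkin and Straus (1965)) For a graph with adjacency matrix $\Gamma$, the minimum of $x^T(I+\Gamma)x$ on the standard simplex is the reciprocal of the stability number.

## 3. PROPERTIES OF THE MODIFIED ENLARGED MFCQ

**Theorem 3.1.** *Let (A1\*) and (A3) be satisfied. Then $M^L$ consists of one point $\bar x$, and*

$$(z-\bar x)^TB(z-\bar x)>0\qquad\text{for all } z\in F\setminus\{\bar x\}.\tag{3.1}$$

**Proof:** The set $M^L$ is a finite union of polyhedra. Hence the component $\Sigma$ given by (A1\*) is compact and has a compact neighbourhood $U\subseteq E$ with $U\cap M^L=\Sigma$. For $z\in F$ put

$$m(z):=\min_{y\in\Sigma}Q(z-y).$$

In Steps 1 and 2 we fix a point $z\in F$ with $m:=m(z)\le0$.

*Step 1: an auxiliary problem.* For $y\in F\cap U$ and $s>0$ let $x:=y+s(y-z)$ and

$$\psi(y,s):=\Big(1+\frac1s\Big)h(y)+(1+s)Q(z-y)=\frac{h(x)}s+h(z).\tag{3.2}$$

The second equality is (2.2). The function $\varphi(s):=\min_{y\in F\cap U}\psi(y,s)$ is continuous, and $\varphi(s)\le(1+s)m\le m$.

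Since $\varphi(s)\le0$, every minimizer $y$ of $\psi(\cdot,s)$ satisfies $0\le h(y)\le s|Q(z-y)|$. So these minimizers approach $\Sigma$ uniformly as $s\to0$. As $\psi(y,s)\ge(1+s)Q(z-y)$, it follows that $\varphi(s)\to m$.

Choose $s_0>0$ such that, for all $s\le s_0$, every minimizer $y$ and the corresponding $x$ lie in the interior of $U$. Since $\varphi\le m$ and $\varphi(0+)=m$, the function $\psi$ attains its minimum on $(F\cap U)\times(0,s_0]$.

*Step 2: for every minimizer $(y,s)$ on this set, $x$ belongs to $\Sigma$.* We have $(1+s)g(y)=g(x)+s\,g(z)$. By (3.2), $(x,s)$ is therefore a local minimizer of

$$\min\{h(x')/s'\mid g(x')+s'g(z)\ge0,\ 0<s'\le s_0\}.$$

The constraints are linear, so the KKT conditions hold. Writing the multiplier as $\mu/s$ with $\mu\ge0$, we obtain

$$\nabla h(x)=G^T\mu,\qquad -h(x)\le s\,\mu^Tg(z),\qquad \mu_j\big(g_j(x)+s\,g_j(z)\big)=0\ \text{ for all } j.$$

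Thus $\mu_j>0$ implies $g_j(x)=-s\,g_j(z)\le0$, and $h(x)\ge\mu^Tg(x)$. This is (2.3) with $\lambda=1$ and $\sigma=0$. By (A3) and Lemma 2.2, $x\in M^L\cap U=\Sigma$.

In particular $h(x)=0$, so that $0\le h(z)=\min\psi\le m\le0$. We have shown that

$$m(z)\le0\quad\Longrightarrow\quad h(z)=m(z)=\min\psi=0.\tag{3.3}$$

*Step 3: conclusion.* Let $z\in M^L$. For $y\in\Sigma$, (2.2) gives $Q(z-y)=-4h(\frac{y+z}2)\le0$. By (3.3), $Q(z-y)=0$ for all $y\in\Sigma$, and every pair $(y,s_0)$ with $y\in\Sigma$ minimizes $\psi$. Step 2 yields

$$y+s_0(y-z)\in\Sigma\qquad\text{for all }y\in\Sigma.$$

Taking for $y$ a point of $\Sigma$ farthest from $z$, we get $\Sigma=\{z\}$. As $z\in M^L$ was arbitrary, $M^L=\Sigma=\{\bar x\}$.

Finally, if $z\in F\setminus\{\bar x\}$, then $h(z)>0$, and (3.3) gives $Q(z-\bar x)=m(z)>0$. □

**Corollary 3.2.** *There is a polynomial-time algorithm which, given only rational data $(B,q)$, computes the solution of the LCP whenever some ball satisfies (A1\*) and (A3).*

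**Proof:** Turn the constraints of $F$ that are active at $\bar x$ into equations. The resulting face lies in $M^L$, so it equals $\{\bar x\}$. This gives the bound required in (R2).

It remains to separate a rational point $z$ from $\{\bar x\}$. If $z\notin F$, a violated constraint does so. If $z\in F$ and $h(z)=0$, then $z=\bar x$. Otherwise (2.1) and (3.1) give

$$\nabla h(z)^T(\bar x-z)=-h(z)-Q(z-\bar x)<0,$$

so $\nabla h(z)$ separates. Now apply (R2). □

We turn to large balls. If $\nabla h$ vanishes at a point outside $M^L$, then (A3) fails on them trivially. But for singular $S$, as in the optimality systems of linear and quadratic programs, $\nabla h$ usually has no zero. The next lemma uses the complementarity structure to treat all $S\neq0$ at once.

**Lemma 3.3.** *If $S\ne0$, then there is a $\mu\ge0$ with $0\neq G^T\mu\in\operatorname{im}S$.*

**Proof:** Let $N:=\ker S$, so that $N^\perp=\operatorname{im}S$. Apply (R1) to the subspace $GN$. We obtain $k\in N$ and $\hat\mu\ge0$ with

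$$Gk\ge0,\qquad G^T\hat\mu\in N^\perp,\qquad Gk+\hat\mu>0.$$

Put $K:=\{j\mid a_j^Tk=0\}$ and $L:=\operatorname{span}\{a_j\mid j\in K\}$. Since $Q(k)=0$ and $Gk\ge0$, (2.1) shows that $K$ meets every pair $\{j,n+j\}$. By (2.1) again, $Q$ vanishes on $L^\perp$, and hence on $L^\perp+N$.

Suppose the assertion is false. Then $G^T\hat\mu=0$. Write a vector of $L\cap N^\perp$ as $G^T\nu$ with $\nu$ supported on $K$. Since $\hat\mu_j>0$ on $K$, we have $\nu+\theta\hat\mu\ge0$ for large $\theta$. Therefore $G^T\nu=G^T(\nu+\theta\hat\mu)=0$. So $L\cap N^\perp=\{0\}$, that is, $L^\perp+N=\mathbb R^n$. Then $Q\equiv0$, which contradicts $S\ne0$. □

**Theorem 3.4.** *For every $B$, $q$ and $x_0$ there is a $p^*$ such that (A3) is violated for all $p>p^*$.*

**Proof:** *Case I: $S=0$.* Here we find one point $x$ at which Definition 2.1 fails for every ball containing it.

Suppose $F=\emptyset$. Let $x$ minimize the convex piecewise quadratic function $\|g_-\|^2$, where $g_-:=\max(-g,0)$. Then $\mu:=g_-(x)\neq0$ and $G^T\mu=0$. Condition b) would give $0=\mu^TG\eta>\|\mu\|^2$.

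Suppose $F\ne\emptyset$. The linear function $h\geq 0$ has a minimizer $y$ on $F$, so there is a $\mu\ge0$ with $q=G^T\mu$ and $\mu^Tg(y)=0$. The function $h-\mu^Tg$ is then the constant $h(y)\ge0$. Take $k$ from the second part of (R1) and put $x:=y-\theta k$ with $\theta$ large. Then $x\notin F$ and $g(x)\le g(y)$, so Lemma 2.2 applies with $\lambda=1$ and $\sigma=0$.

*Case II: $S\ne0$.* We construct a curve of infeasible points that satisfy (2.3) and tend to infinity.

*Step 1: a minimal multiplier.* Among the vectors of Lemma 3.3 choose $\mu^0$ with minimal support $D$, normalized by $\sum_j\mu^0_j=1$. Put $c:=G^T\mu^0$. Then:

(i) The vectors $a_j$, $j\in D$, are linearly independent, by Carathéodory's theorem.

(ii) If $\nu$ is supported on $D$ and $G^T\nu\in\operatorname{im}S$, then $\nu$ is a multiple of $\mu^0$. Otherwise some $\mu^0-\theta\nu\ge0$ would have smaller non-empty support, and its image under $G^T$ would be nonzero by (i).

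Let $W$ be the subspace of all $d$ for which the numbers $a_j^Td$, $j\in D$, coincide. Their common value is $c^Td$, and

$$W^\perp=\Big\{G^T\nu\ \Big|\ \nu\text{ is supported on }D,\ \sum\nolimits_j\nu_j=0\Big\}.$$

Let $\Pi$ be the orthogonal projection onto $W$, and let $T:=\Pi S|_W$. This is a symmetric operator on $W$.

By (ii), $\ker T\subseteq\ker S$, so $\Pi c$ is orthogonal to $\ker T$. By (i), $\Pi c\ne0$. Hence there is a nonzero $u\in W$, orthogonal to $\ker T$, with $Tu=\Pi c$. Put $\kappa:=c^Tu$.

*Step 2: the parameters.* We choose a sign $\lambda$, an index $i$ and a number $\varepsilon\ge0$. We write $k$ for the orthogonal projection of $a_i$ onto $\ker T$.

* If $\kappa\ne0$, take $\lambda\kappa<0$, $\varepsilon=0$ and any $i$.
* If $\kappa=0$, then $a_j^Tu=0$ for $j\in D$. Since $G$ has rank $n$, there is an $i\notin D$ with $a_i^Tu\ne0$. Take $\lambda$ and $\varepsilon>0$ such that $\lambda a_i^Tu+\varepsilon\|k\|^2<0$.

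*Step 3: the curve.* For small $\sigma>0$ define

$$\xi:=(\lambda T+\sigma I)^{-1}\,\Pi\big(c+\varepsilon\sigma a_i-\sigma^2(\lambda q-\sigma x_0)\big)\in W.$$

Diagonalizing $T$ shows that $\xi\to\lambda u+\varepsilon k\ne0$ as $\sigma\to0$. By the description of $W^\perp$,

$$(\lambda S+\sigma I)\xi+\sigma^2(\lambda q-\sigma x_0)=G^T\nu+\varepsilon\sigma a_i,\tag{3.4}$$

where $\nu$ is supported on $D$ and $\sum_j\nu_j=1$. By (i), $\nu$ converges as $\sigma\to0$, and by (ii) its limit is $\mu^0$. Hence $\nu\ge0$ for small $\sigma$. With the unit vector $e^i\in\mathbb R^{2n}$ put

$$x:=\sigma^{-2}\xi,\qquad \mu:=\sigma^{-2}(\nu+\varepsilon\sigma e^i).$$

Then (3.4) is the equation in (2.3).

*Step 4: the signs.* Multiply (3.4) by $\lambda u^T$, and use $u^TS\xi=c^T\xi$ and $u^TG^T\nu=\kappa$. This gives

$$c^T\xi=\lambda\kappa+\sigma\big(\varepsilon\lambda a_i^Tu-\|u\|^2\big)+o(\sigma).\tag{3.5}$$

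We have $\sigma^2g_j(x)=a_j^T\xi+O(\sigma^2)$ for all $j$. So, for small $\sigma$, (3.5) gives $g_j(x)<0$ for all $j\in D$ in both cases of Step 2. In particular $x\notin M^L$. If $\varepsilon>0$, then also $g_i(x)<0$, because $a_i^T\xi\to\lambda a_i^Tu+\varepsilon\|k\|^2$.

Finally, multiply (3.4) by $\xi^T$, and use (3.5) and $\|\xi\|^2\to\|u\|^2+\varepsilon^2\|k\|^2$. We obtain

$$\begin{aligned}2\sigma^4\big(\lambda h(x)-\mu^Tg(x)\big)&=-c^T\xi-\varepsilon\sigma a_i^T\xi-\sigma\|\xi\|^2+O(\sigma^2)\\&=-\lambda\kappa-2\varepsilon\sigma\big(\lambda a_i^Tu+\varepsilon\|k\|^2\big)+o(\sigma).\end{aligned}$$

This is positive for small $\sigma$ in both cases. By Lemma 2.2, (A3) fails for $p=\|x-x_0\|^2$. This number depends continuously on $\sigma$ and tends to infinity as $\sigma\to0$, so it takes all large values. □

## 4. JUSTIFICATION THEOREMS

Call a solution $\bar x$ with support $\alpha$ *nondegenerate* if $\bar x+B\bar x+q>0$ and $B_{\alpha\alpha}$ is nonsingular (or $\alpha=\emptyset$). For fixed $B$ and $q$ outside finitely many hyperplanes, all solutions are nondegenerate.

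At such a solution the $n$ active functions $g_j$ form affine coordinates $u\in\mathbb R^n$. Their complementary partners equal $\tilde q+\tilde Bu$, where $\tilde q>0$ and $\tilde B$ is the principal pivot transform of $B$ with respect to $\alpha$. Thus

$$h=\tilde q^Tu+u^T\tilde Bu,\qquad Q(x-\bar x)=u^T\tilde Bu.\tag{4.1}$$

Near $\bar x$ the set $F$ is given by $u\ge0$, so $\bar x$ is isolated in $M^L$. Recall that $\tilde B$ is *strictly copositive* if $u^T\tilde Bu>0$ for all $u\ge0$, $u\neq0$. We write $\mathbf 1$ for a vector of ones.

**Theorem 4.1.** *For a nondegenerate solution $\bar x$ the following are equivalent.*

(i) *(A3) holds on some ball with $\bar x$ in its interior.*

(ii) *$\tilde B$ is strictly copositive.*

(iii) *(A3) holds on every sufficiently small ball containing $\bar x$.*

**Proof:** Clearly (iii) implies (i). By Theorem 3.1 and (4.1), (i) implies (ii).

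Assume (ii). Near $\bar x$, the derivatives $\partial h/\partial u_j$ are bounded below by a positive constant, and the constraints inactive at $\bar x$ stay positive. Let $d:=x-\bar x\ne0$ have coordinates $u$. We look for $\eta=d'-d$, where $d'$ has coordinates $u'$. By (2.1), conditions a) and b) become

$$\nabla h(x)^Td'=Q(d),\qquad u_j'>0\ \text{ whenever } u_j\le0.\tag{4.2}$$

If some $u_i>0$, put $u'_j:=\|d\|^2$ for $j\ne i$ and solve the equation for $u_i'$. If $u\le0$, then $Q(d)>0$ by (ii), and a positive multiple of $\mathbf 1$ solves (4.2). In both cases $\|d'\|\le C\|d\|^2$, with $C$ independent of $x$.

Now let $\|x-x_0\|^2=p\ge\|\bar x-x_0\|^2$. Then $(x-x_0)^Td\ge\frac12\|d\|^2$, and hence

$$(x-x_0)^T\eta\le\big(C\sqrt p-\tfrac12\big)\|d\|^2<0$$

for small $p$. This is c). □

**Corollary 4.2.**

(i) *Fix $B$. A ball satisfying (A1\*) and (A3) exists for almost all $q$ with $M^L\ne\emptyset$ if and only if all principal pivot transforms of $B$, including $B$ itself, are strictly copositive. Such a $B$ is a P-matrix.*

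(ii) *It is co-NP-hard to decide, for rational $(B,q)$, whether some ball satisfies (A1\*) and (A3).*

**Proof:** (i) Sufficiency follows from Theorem 4.1. Conversely, let $B_{\alpha\alpha}$ be nonsingular or $\alpha=\emptyset$. The vectors $q$ having a nondegenerate solution with support $\alpha$ form a non-empty open set, so one of them admits a ball with (A1\*) and (A3). By Theorem 3.1, that solution is the component inside the ball. Theorem 4.1 now applies.

For $j\notin\alpha$, the entry $\tilde B_{jj}>0$ is the quotient of the principal minors of $B$ belonging to $\alpha\cup\{j\}$ and $\alpha$. By induction all principal minors are positive.

(ii) For $q=\mathbf 1$ the origin is a nondegenerate solution with $\tilde B=B$. By Theorems 3.1 and 4.1, a ball exists exactly when $B$ is strictly copositive. By (R4), the matrix $B=\ell(I+\Gamma)-\mathbf 1\mathbf 1^T$, with $\ell$ a positive integer, has this property exactly when the graph has no stable set of size $\ell$. □

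The class in (i) is the strict version of the fully copositive matrices of Murthy and Parthasarathy (1998). Next we justify the assumption (A1\*).

**Theorem 4.3.** *Consider the rational problems that satisfy (A3) on some ball with a solution in its interior. Unless P = NP, no algorithm that receives only $(B,q)$ solves all of them in polynomial time.*

**Proof:** Given a formula in conjunctive normal form, let $L_k(\xi)$ be the sum of the literals $\xi_i$ or $1-\xi_i$ in its $k$-th clause. Let $(B,q)$ describe the problem

$$0\le \xi_i\perp1-\xi_i\ge0,\qquad 0\le \zeta_k\perp L_k(\xi)-\tfrac12-\zeta_k\ge0.$$

Every solution yields a satisfying assignment. Conversely, a satisfying assignment together with $\zeta=0$ is a nondegenerate solution $\bar x$. Assume that one exists, and pass to the problem

$$0\le x\perp Bx+(1+\tau)q\ge0,\qquad 0\le\tau\perp s\ge0,\qquad 0\le s\perp1+s\ge0.\tag{4.3}$$

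Its solutions are the points with $s=0$, $\tau\ge0$ and $x/(1+\tau)\in M^L$. It suffices to show that (4.3) satisfies (A3) on a ball with $\hat x:=(2\bar x,1,0)$ in its interior.

Use the coordinates $(u,\theta)$, where $\theta:=\tau-1$, and $u\in\mathbb R^{n+1}$ consists of $s$ and the $n$ constraints of the first block that are active at $\hat x$. Near $\hat x$, only constraints equal to some $u_j$ can be nonpositive. The function $h$ of (4.3) is

$$h=(2+\theta)\,c^Tu+R(u),$$

where $c=(\tilde q,1)>0$ and $R$ is a quadratic form. Put $\gamma:=\nabla h(\hat x)$ and, for small $\rho>0$,

$$x_0:=\hat x+\rho\gamma,\qquad p:=\rho^2\|\gamma\|^2+\rho^4.$$

Then $\nabla h\ne0$ on $E$. Let $\hat x+d\in E$ have coordinates $(u,\theta)$ and not be a solution, so that $u\ne0$.

If some $u_i>0$, the construction in the proof of Theorem 4.1 gives a)–c), with the $\theta$-coordinate of $d'$ set to zero. That part of the proof did not use copositivity.

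If $u\le0$, put $\beta:=-c^Tu$, which is at least a positive constant times $\|u\|$. Since $\gamma^Td=-2\beta<0$, membership in $E$ gives $\|d\|\le\rho^2$. Let $\eta$ have the coordinates $(\|u\|^2\mathbf 1-u,\ \omega)$. Then b) holds, and a) reads

$$\beta\omega=\|u\|^2\,\mathbf 1^T\nabla_uh-R(u).$$

This determines $\omega=O(\|u\|)$. Hence $\|\eta\|=O(\|u\|)$, while $\gamma^T\eta\ge2\beta$. For small $\rho$ we obtain c):

$$(d-\rho\gamma)^T\eta\le O(\rho^2\|u\|)-2\rho\beta<0.\qquad\square$$

Theorem 3.4 concerns a sufficient condition and does not say that the embedding fails. Indeed, the property that (A3) was meant to provide can hold for all large $p$.

**Theorem 4.4.** *Let $B$ be a P-matrix, and let the solution $\bar x$ for $(B,q)$ be nondegenerate. Then for every sufficiently small $\varepsilon>0$ the data $(B,\varepsilon q)$, whose solution is $\varepsilon\bar x$, have the following property. For any $x_0,w_1,w_2,v_1,v_2$ and all sufficiently large $p$, the MFCQ holds on $M^L(t)$ for all $t\in[0,1)$.*

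**Proof:** *Step 1.* For the data $(B,q)$ put $d:=x-\bar x$, $\gamma:=\nabla h(\bar x)\neq0$ and $\Psi:=\varepsilon^2h^2+\|g_-\|^2$. We claim that, for small $\varepsilon$, there are a compact set $Z\not\ni\bar x$ and a $c>0$ with

$$\Psi\ge c\|d\|^2\ \text{ on }\mathbb R^n,\qquad d^T\nabla\Psi\ge\Psi\ \text{ outside }Z,\qquad\nabla\Psi\ne0\ \text{ on }Z.\tag{4.4}$$

From $d^T\nabla h=h+Q(d)$ and $g(\bar x)\ge0$ we get

$$\tfrac12d^T\nabla\Psi\ge\Psi+\varepsilon^2hQ(d).\tag{4.5}$$

By (4.1), $h^2+\|g_-\|^2\ge c_1\|d\|^2$ near $\bar x$ for some $c_1>0$, whereas $hQ(d)=O(\|d\|^3)$. This gives both inequalities in (4.4) for $\|d\|\le r_1$, with $r_1>0$ independent of $\varepsilon\le1$.

There are $r_2>r_1$ and $c_2>0$ such that $\|d\|\ge r_2$ and $|h|\le\|\gamma\|\|d\|$ imply $\|g_-\|\ge c_2\|d\|$. Otherwise a limit of vectors $d/\|d\|$ would be a nonzero solution for the data $(B,0)$, contrary to (R3). This gives the first inequality for $\|d\|\ge r_2$.

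If $hQ(d)<0$, then $|h|+|Q(d)|=|h-Q(d)|=|\gamma^Td|$. For $\|d\|\ge r_2$ and small $\varepsilon$ it follows that

$$\varepsilon^2|hQ(d)|\le\varepsilon^2\|\gamma\|^2\|d\|^2\le\tfrac12\Psi.$$

With (4.5), this gives the second inequality for $\|d\|\ge r_2$.

Let $Z:=\{x\mid r_1\le\|d\|\le r_2\}$. On $Z$ the first inequality holds by compactness. Suppose that $\nabla\Psi$ vanishes at points $x^k\to x^*$ of $Z$ for parameters $\varepsilon_k\to0$. By (4.5), $x^*\in F$, and so $h(x^*)>0$. The equations

$$\varepsilon_k^2h(x^k)\nabla h(x^k)=G^Tg_-(x^k)$$

then show that $\nabla h(x^*)$ lies in the closed cone generated by the $a_j$ with $g_j(x^*)=0$. Thus $x^*\neq\bar x$ is a KKT point, contrary to (R3). This proves (4.4).

*Step 2.* Fix such an $\varepsilon$. From now on $h$, $g$, $\bar x$, $\gamma$ and $d$ refer to $(B,\varepsilon q)$. Rescaling $x$ by $\varepsilon$ shows that (4.4) holds for $\Psi:=h^2+\|g_-\|^2$.

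Put $r:=t/(1-t)$. The constraints in (1.1) other than the ball have linearly independent gradients. So, if the MFCQ fails at $(x,w,v)$, the ball constraint is active, and the dual form of the MFCQ gives

$$x-x_0=r(G^T\mu-\lambda\nabla h),\qquad p=\|x-x_0\|^2+\|\mu\|^2+\lambda^2,$$

where

$$\mu=w-w_2=(rg+w_2-w_1)_-,\qquad \lambda=v_2-v=rh+v_2-v_1.$$

The vector $\delta:=\mu-rg_-$ has norm at most $\|w_2-w_1\|$. With constants $C$ independent of $t$, $p$ and the point, we obtain

$$x-x_0+\tfrac12r^2\nabla\Psi=r\big(G^T\delta-(v_2-v_1)\nabla h\big),\qquad p\le C(1+\|d\|^2+r^2\Psi).\tag{4.6}$$

If $x\in Z$, then $\|\nabla\Psi\|$ is bounded away from zero, and the equation bounds $r$.

If $x\notin Z$, multiply the equation by $d^T$. By (4.4) and $d^T\nabla h=2h-\gamma^Td$,

$$\|d\|^2+\tfrac12r^2\Psi\le C\big(\|d\|+r\sqrt\Psi\big),$$

which bounds $\|d\|$ and $r^2\Psi$.

In both cases (4.6) bounds $p$. For larger $p$ the MFCQ cannot fail. □

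**Remark 4.5.** We leave open the complexity of the LCP when (A1\*) fails and a ball satisfying (A3) is part of the input. The balls in Theorem 4.3 reveal a solution, so that theorem does not address this case.

## 5. ILLUSTRATIVE EXAMPLES

**Example 5.1.** Allende et al. (2002) compute with

$$B=\begin{pmatrix}-4&1&1\\2&4&1\\0&1&4\end{pmatrix},\qquad q=\begin{pmatrix}1\\-6\\-4\end{pmatrix}.$$

No principal minor vanishes, so $M^L$ is finite. It contains both $(0,\frac43,\frac23)$ and $(\frac{15}{22},\frac{32}{33},\frac{25}{33})$. By Theorem 3.1, (A3) fails on every ball with a solution in its interior, including their choice $x_0=0$, $p=130$. The success of their computation is therefore not explained by (A3).

**Example 5.2.** Let

$$B=\begin{pmatrix}-1&2\\2&-1\end{pmatrix},\qquad q=-\mathbf 1.$$

The point $\bar x=\mathbf 1$ is a nondegenerate solution, and $\tilde B=B^{-1}$ has positive entries. By Theorem 4.1, (A3) holds on small balls around $\bar x$. Since its diagonal is negative, $B$ is neither sufficient nor copositive.

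**Example 5.3.** The ball in (A3) need not be small. Let $B$ be positive definite, let $\bar x$ be the solution for $(B,q)$, and let $E\subset\mathbb R^{n+1}$ be any ball with $\hat x=(\bar x,0)$ in its interior. Consider the data $\hat B=\operatorname{diag}(B,1)$ and $\hat q=(q,\omega)$ with $\omega>0$. By (R3), choose $k>0$ with $\hat Bk>0$.

As $\omega\to\infty$, $\nabla h^Tk\to\infty$ uniformly on $E$. So for large $\omega$ the numbers

$$\theta:=Q(x-\hat x)\big/\nabla h(x)^Tk,\qquad x\in E\setminus\{\hat x\},$$

are positive and uniformly small. The point $\hat x+\theta k$ is strictly feasible and interior to $E$. Hence $\eta:=\hat x+\theta k-x$ satisfies a)–c), and (A3) holds on $E$.

**Example 5.4.** Let

$$B=\begin{pmatrix}1&-3\\0&1\end{pmatrix},\qquad q=\varepsilon\mathbf 1,\quad\varepsilon>0.$$

This is a P-matrix with $Q(\mathbf 1)=-1$. By Theorem 4.1, (A3) fails on every ball with the solution $0$ in its interior. Nevertheless, by Theorem 4.4, the MFCQ holds on $M^L(t)$ for all $t<1$ when $\varepsilon$ is small and $p$ is large.
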